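# Adaptive sampling by blocks of measurements: sparsity plus coherence instead of sparsity times coherence

Claude

*Autonomous unpublished manuscript*

***Abstract*—When blocks of rows of an $n\times n$ orthogonal matrix are drawn from a fixed probability, the usual guarantee for recovering an $s$-sparse vector requires about $s\mu$ blocks, where $\mu$ is the sum of the block coherences. Better probabilities are known, but they depend on the unknown support. We ask whether such a probability can be learned during the acquisition. For signals with random signs, we give a polynomial-time adaptive strategy after which $\ell^1$ minimization succeeds with high probability. It uses about $s+\mu$ blocks, up to factors polylogarithmic in $n$ and in the dynamic range of the signal. This holds for every orthogonal matrix and every partition of its rows. On a block diagonal example, the order $s+\mu$ is optimal, and the order $s\mu$ becomes necessary if either adaptivity or the randomness of the signs is removed.**

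Key-words: compressed sensing, adaptive sampling, block acquisition, coherence, uncertainty principle.

## I. Introduction

Many devices deliver the rows of an orthogonal sensing matrix in groups $B_1,\dots,B_M$. Bigot, Boyer and Weiss [1] proposed to draw these blocks at random, and gave two drawing probabilities for recovering an $s$-sparse vector with random signs. The first is proportional to the coherence $\|B_k^*B_k\|_\infty$. It leads to order $s\mu\ln^2 n$ blocks, where $\mu=\sum_k\|B_k^*B_k\|_\infty$. The second is proportional to the squared norm $\rho_k^S$ of the block restricted to the support $S$. It looks much cheaper, since $\sum_k\rho_k^S\le s$, but it requires knowing $S$.

Later guarantees also fix the probability before the acquisition [2], [3], [4], [5]. The closest work is that of Adcock, Boyer and Brugiapaglia [6]. Their results imply that order $(s+\mu)\ln^2 n$ blocks suffice if the probability is tuned to $S$, and they explore adaptive sampling numerically.

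This leaves a natural question: *can a probability suited to the support be learned from the measurements, at a cost that does not cancel its benefit?* We show that, with random signs, $s+\mu$ blocks suffice without any knowledge of $S$, up to logarithmic factors in $n$ and in the dynamic range. Up to those factors, the gain over $s\mu$ is $\min(s,\mu)$, which can be a power of $n$.

For unconstrained linear measurements, adaptivity saves at most logarithmic factors [7], [8]. Adaptive choice within a prescribed set of rows is studied in [9], and adaptive importance sampling saves a logarithm for block-sparse Fourier transforms [10]. In matrix completion, adaptivity removes one of two incoherence assumptions [11]. We know of no earlier bound of order $s+\mu$ for a general orthogonal matrix and an unknown support.

Our strategy combines a greedy loop in the style of CoSaMP [12] with a weight-doubling rule, an idea from linear programming [13], [14]. The main difficulty is that the learned probability depends on the signs, so concentration for a fixed design does not apply. We overcome it with an uncertainty principle that holds simultaneously on a whole random orthant. Its proof uses Maurey's empirical method, as in [15].

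## II. Problem setting

### A. Notation

Let $A\in\mathbb C^{n\times n}$ be unitary, with rows $a_1^*,\dots,a_n^*$ partitioned into nonempty blocks $B_1,\dots,B_M$. The matrices $P_k=B_k^*B_k$ are orthogonal projections that sum to $\mathrm{Id}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_\infty$ for the largest modulus of an entry. Set
$$d_i(k)=(P_k)_{ii},\qquad \mu_k=\|P_k\|_\infty=\max_i d_i(k),\qquad \mu=\sum_k\mu_k,\qquad \pi^0_k=\frac{\mu_k}{\mu}.$$
Each $d_i$ is a probability on the blocks, and $1\le\mu\le n$. By the Cauchy–Schwarz inequality,
$$|(P_kr)_i|^2\le d_i(k)\,\|B_kr\|^2,\qquad\text{and moreover}\qquad \sum_k\|B_kr\|^2=\|r\|^2. \tag{1}$$

For $T\subset\{1,\dots,n\}$, the vector $r_T$ equals $r$ on $T$ and zero elsewhere, and $B_k^T$ consists of the columns of $B_k$ indexed by $T$. We put
$$\rho_k^T=\|B_k^T\|^2,\qquad \tau_k^T=\sum_{i\in T}d_i(k).$$
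Then $\rho_k^T\le\tau_k^T$ and $\sum_k\tau_k^T=|T|$. The letter $C$ denotes absolute constants that may change from line to line.

The signal $x$ has a fixed support $S$ with $1\le|S|\le s<n$. Its entries are $x_i=\lambda_i\epsilon_i$ for $i\in S$, with fixed $\lambda_i>0$. As in [1], the signs $\epsilon_i$ are independent and uniform on $\{-1,1\}$, or independent and uniform on the unit circle. The dynamic range is $\Delta=\max_{i\in S}\lambda_i/\min_{i\in S}\lambda_i$.

A *$(p,R)$-estimate* of the mean of a random vector is a median of means. One takes $R$ independent averages of $p$ independent copies, with $R$ odd, and then the coordinatewise median of their real parts and of their imaginary parts.

### B. The sampling strategy

Besides the blocks, the inputs are $s$, a failure level $\varepsilon\in(0,1)$ and a number of rounds $D\ge1$. Let $c_0\le 1$ be a small absolute constant and $C_0$ a large one. Define
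$$L=\ln\frac{2nD}{\varepsilon},\quad \delta=\frac{c_0}{L^3},\quad \eta=10^{-5},\quad N=\Big\lceil\log_2\frac{4ns}{\delta}\Big\rceil+2,\quad m_0=\Big\lceil \frac{C_0\mu L}{\delta}\Big\rceil .$$
Let $R$ be the smallest odd integer at least $C_0L$, and let $\overline W=1+4sN/\delta$.

The strategy maintains an $s$-sparse estimate $\hat x$ and a bound $\theta$ on the norm of the residual $r=x-\hat x$. Acquiring block $k$ reveals $B_kx$, and hence $B_kr$. Every draw below is a fresh one.

**Initialization.** Draw $m_0$ blocks $J_j$ from $\pi^0$. Set $\hat x=0$ and $\theta^2=800\mu\max_j\|B_{J_j}x\|^2/\mu_{J_j}$.

Then repeat the following three steps $D$ times.

**Step 1 (learning the probability).** Start from weights $c_i=1/n$ for $1\le i\le n$. The current weights define
$$w_k=\sum_i c_i\,d_i(k),\qquad W=\sum_kw_k=\sum_ic_i,\qquad K=\{k:\ s\|B_kr\|^2>\theta^2w_k\}.$$
The set $K$ consists of the blocks that carry too much residual for their weight. It is unknown, but membership can be tested on any acquired block. Make $N$ passes. In each pass, draw $m_0$ blocks $J_j$ from $\pi^0$, compute
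$$\hat d_i=\frac1{m_0}\sum_{j=1}^{m_0}\frac{d_i(J_j)}{\pi^0_{J_j}}\,\mathbf 1_{\{J_j\in K\}},$$
and double every $c_i$ for which $\hat d_i\ge\delta/2$.

**Step 2 (detection).** With the final weights, draw $J$ from the probability $(w_k/W)_k$. Let $\hat g$ be a $(\lceil 9\overline W/\eta^2\rceil,R)$-estimate of the mean of
$$\frac{W}{w_J}\,\mathbf 1_{\{J\notin K\}}\,P_Jr .$$
Let $T$ be the union of the support of $\hat x$ and the indices of the $\min(n,\lceil s/\eta^2\rceil)$ largest entries of $|\hat g|$.

**Step 3 (update).** Draw $J$ from the probability $(\tau_k^T/|T|)_k$. Let $\hat r$ be a $(\lceil9|T|/\eta^2\rceil,R)$-estimate of the mean of $(|T|/\tau_J^T)(P_Jr)_T$. Replace $\hat x$ by a best $s$-term approximation of $\hat x+\hat r$, and $\theta$ by $(1-\eta)\theta$.

**Termination.** Put $\hat S=\{i:|\hat x_i|>\theta\}$. Draw $\lceil C_0(s+\mu)L^2\rceil$ blocks with probability proportional to $\tau_k^{\hat S}+\mu_k$.

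### C. Minimization problem

If $\Omega$ is the set of all acquired blocks, the reconstruction solves
$$\min_{z\in\mathbb C^n}\|z\|_1\quad\text{subject to}\quad B_kz=B_kx\ \text{ for all }k\in\Omega. \tag{2}$$

## III. A non-uniform recovery result

The following notion describes the sets of blocks that the strategy can afford to ignore.

**Definition III.1.** For a set $K$ of blocks, write $P_K=\sum_{k\in K}P_k$ and $d_i(K)=(P_K)_{ii}$. We call $K$ *$\delta$-thin* if $d_i(K)\le\delta$ for all $i$.

Our main result is the following.

**Theorem III.2.** *Let $x$ be as in Section II-A, and assume that $D\ge C\ln(2n\Delta)$. The strategy of Section II-B acquires at most*
$$C\,(s+\mu)\,D\,\ln^5\Big(\frac{2nD}{\varepsilon}\Big) \tag{3}$$
*blocks, and selects them with a number of operations polynomial in $n$, $D$ and $\ln(1/\varepsilon)$. With probability at least $1-\varepsilon$ over the signs and the draws, $x$ is the unique solution of (2).*

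For instance, if $\Delta$ and $1/\varepsilon$ are bounded by a fixed power of $n$, then $O((s+\mu)\ln^6n)$ blocks suffice.

The rounds also tolerate perturbations of known size. In the next statement, $v$ may represent a non-sparse tail, or a fixed error on the $n$ measurements.

**Theorem III.3.** *Suppose that the device returns $B_k(x+v)$, where $v$ does not depend on the draws. Run the $D$ rounds from $\hat x=0$ and a given value $\theta_0\ge\|x+v\|$, and set $\theta_D=(1-\eta)^D\theta_0$. If $\|v\|\le\eta\theta_D$, then with probability at least $1-\varepsilon$ the final estimate satisfies $\|\hat x-x\|\le2\theta_D$. The number of blocks is at most (3).*

Both theorems rest on the next proposition. To state it, extend the signs independently to all $n$ coordinates.

**Proposition III.4 (uncertainty principle in a random orthant).** *If $c_0$ is small enough, the following holds with probability at least $1-\varepsilon/3$. For every $\delta$-thin set $K$ and every vector $h=(t_i\epsilon_i)_{1\le i\le n}$ with all $t_i\ge0$,*
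$$\|h-P_Kh\|\ge\|h\|/20. \tag{4}$$

The proofs are in the Appendix.

*Remark.* Robust uncertainty principles, such as that of [16], draw the support or the frequency set at random. In (4), the set $K$, the support of $h$ and its moduli may all be chosen after seeing the signs. We need this because both the ignored blocks and the undetected part of $x$ depend on the signs.

## IV. Discussion and examples

### A. Blocks of one row

For isolated measurements, $\rho_k^S=\tau_k^S$ and $\mu=\sum_\ell\|a_\ell\|_\infty^2$. Up to logarithmic factors, Theorem III.2 replaces the bound of [1] as follows:
$$s\sum_{\ell=1}^n\|a_\ell\|_\infty^2\qquad\text{becomes}\qquad s+\sum_{\ell=1}^n\|a_\ell\|_\infty^2 .$$
The right-hand side is also what [6] gives when $S$ is known. The price of not knowing $S$, relative to that guarantee, is thus polylogarithmic in $n$ and $\Delta$.

### B. Block diagonal matrices

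Let $s\le\nu$ be powers of two, and let $H_\nu$ be the orthogonal Walsh–Hadamard matrix of size $\nu$. Take $A=\mathrm{Id}_G\otimes H_\nu$, with blocks of one row. The rows and the columns fall into $G$ groups, and $\mu=G$.

**Proposition IV.1.** *Consider a possibly randomized strategy that acquires at most $m$ rows of this matrix.*

1. *Suppose that it is non-adaptive and $m\le s\mu/4$. Then there is a support $S$ of size $s$ such that, with probability at least $1/2$, no vector with support $S$ is the unique solution of (2).*
2. *Suppose that it is adaptive and followed by any decoder. Then some vector with $s$ nonzero entries, all equal to $\pm1$, is recovered with probability at most $(m+1)/(s\mu)$.*
3. *Suppose that it is adaptive, and that (2) succeeds with probability more than $1/2$ for every support of size $s$, with unit moduli and random signs. Then $m\ge\max(s,\mu)/2$.*

*Proof.* Suppose that fewer than $s/2$ acquired rows are nonzero on $S$. The real-linear map sending $t\in\mathbb R^S$ to the measurements of $h=(t_i\epsilon_i)_{i\in S}$ then has a nonzero kernel. For a small nonzero $t$ in this kernel, both $x+h$ and $x-h$ are feasible, and their $\ell^1$ norms average to $\|x\|_1$. So $x$ is not the unique solution of (2).

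For part 1, some group receives at most $s/4$ rows in expectation. By Markov's inequality, it receives fewer than $s/2$ rows with probability at least $1/2$. Choose $S$ inside this group.

For part 2, write $H_\nu=H_s\otimes H_{\nu/s}$. The $sG$ vectors $e_g\otimes\sqrt s\,H_se_a\otimes e_1$ have the required form, and their images under $A$ have disjoint supports. Fix the internal randomness and consider the run in which every answer is zero. It meets at most $m$ of these supports. All the other vectors produce this same run, so at most one of them is recovered. Averaging over the vectors and the randomness gives the claim.

For part 3, the first paragraph gives $m\ge s/2$. The run with zero answers visits at most $m$ groups, and (2) returns zero for a signal supported in any other group. Averaging over the groups gives $m>G/2$. ∎

Thus adaptivity and random signs are both needed to go below $s\mu$, and (3) is optimal in terms of $s$ and $\mu$ up to its logarithms. The same bounds hold for blocks of any size $p$: use the blocks $a_\ell^*\otimes\mathrm{Id}_p$ and the signals $x\otimes e_1$.

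### C. Kronecker powers

Large coherence also occurs for dense matrices. If $A=A_0^{\otimes d}$ with blocks of one row, then $\mu=\mu(A_0)^d$. For a fixed $A_0$, this is a positive power of $n$ unless all entries of $A_0$ have the same modulus. Tensor bases of orthogonal polynomials, sampled on tensor Gauss grids, have this form.

As an example, let $A_0$ be the plane rotation by $\pi/6$. Then $\mu=n^\alpha$ with $\alpha=\log_2(3/2)\approx0.585$. For $s\approx\sqrt n$, the bound $s\mu$ exceeds $n$, whereas (3) is $n^\alpha$ up to logarithmic factors.

### D. Lines in the 2D Fourier domain

For parallel Fourier lines and sparsity in the Dirac basis, $\mu=1$. Theorem III.2 then brings no improvement. It is useful only when both $s$ and $\mu$ exceed its logarithmic factors.

## V. Conclusion

For signals with random signs, learning the drawing probability during the acquisition turns the product $s\mu$ into the sum $s+\mu$, up to logarithmic factors in $n$ and $\Delta$. We have not optimized the constants or the logarithms, and we make no claim about practical performance.

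Two questions remain open. The first is whether the dependence on $\Delta$ can be removed. The second concerns blocks of several rows, for which $\sum_k\rho_k^S$ can be much smaller than $s$: we do not know whether this sum can replace $s$ in (3).

## Appendix: Proofs

### A. Medians and a covering lemma

**Lemma A.1.** *Let $Z$ be a random vector with $\mathbb E|Z_i|^2\le\sigma_i^2$, and let $\hat Z$ be a $(p,R)$-estimate of its mean. For each $i$, we have $|\hat Z_i-\mathbb EZ_i|\le3\sigma_i/\sqrt p$ with probability at least $1-e^{-R/8}$.*

*Proof.* By Chebyshev's inequality, each average is within $2\sigma_i/\sqrt p$ of $\mathbb EZ_i$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the averages have this property with probability at least $1-e^{-R/8}$. In that case both medians have error at most $2\sigma_i/\sqrt p$, and $2\sqrt2\le3$. ∎

**Lemma A.2.** *For $0<\gamma\le\sqrt\delta$, there is a finite set $\mathcal N_\gamma\subset\mathbb C^n$, independent of the signs, with*
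$$\ln|\mathcal N_\gamma|\le C\,\frac{\delta}{\gamma^2}\,\ln^2(2n)$$
*and the following property. If $K$ is $\delta$-thin and $\|h\|\le1$, then some $g'\in\mathcal N_\gamma$ satisfies $\|g'-P_Kh\|_\infty\le\gamma/2$.*

*Proof.* Let $I$ be the set of rows belonging to the blocks of $K$. Write $P_Kh=\sum_\ell y_\ell a_\ell$, where $\|y\|\le1$ and $y$ vanishes outside $I$. Choose a probability $q$ on $\{1,\dots,n\}$ with $q_\ell\ge(|y_\ell|^2+1/n)/2$. Then
$$|y_\ell|/q_\ell\le\sqrt n,\qquad |y_\ell|^2/q_\ell\le2 .$$

Draw $\ell$ from $q$. Round the real and imaginary parts of $y_\ell/q_\ell$ to adjacent integers, randomly and without bias, leaving integers unchanged. Call the result $\zeta$, and set $Z=\zeta a_\ell$. Then $\mathbb EZ=P_Kh$, and $\zeta=0$ when $\ell\notin I$. Rounding adds at most $1/2$ to the second moment, so
$$\mathbb E|Z_i|^2\le\sum_{\ell\in I}q_\ell\Big(\frac{|y_\ell|^2}{q_\ell^2}+\frac12\Big)|a_\ell(i)|^2\le3\,d_i(K)\le3\delta .$$

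Take $p=\lceil108\delta/\gamma^2\rceil$, and let $R'$ be the smallest odd integer at least $8\ln(2n)$. By Lemma A.1 and a union bound, a $(p,R')$-estimate has error at most $\gamma/2$ in every coordinate with probability at least $1/2$.

The vector $Z$ takes its values in a set of at most $n(2\sqrt n+3)^2\le25n^2$ vectors, and this set does not depend on $K$ or $h$. Let $\mathcal N_\gamma$ consist of all the medians of means that can be formed from $pR'$ elements of this set. Then $\ln|\mathcal N_\gamma|\le pR'\ln(25n^2)$. ∎

### B. Proof of Proposition III.4

Let $\Gamma=\{2^{-j}\sqrt\delta:\ 0\le j\le\lceil\log_2(3\sqrt n)\rceil\}$. For $\gamma\in\Gamma$ and $g'\in\mathcal N_\gamma$, define
$$V=\{i:|g'_i|\ge\gamma\},\qquad X=\#\{i\in V:\operatorname{Re}(g'_i\bar\epsilon_i)\le0\}.$$
By symmetry of the signs, $X$ is a sum of $|V|$ independent indicators, each of mean at least $1/2$. For $V\neq\emptyset$ and $u>0$, Hoeffding's inequality gives
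$$\mathbb P(|V|>4X+u)\le\exp\Big(-\frac{(|V|+u)^2}{8|V|}\Big)\le e^{-u/2}.$$
Put $u_\gamma=2\ln(3|\Gamma||\mathcal N_\gamma|/\varepsilon)$. With probability at least $1-\varepsilon/3$,
$$|V|\le4X+u_\gamma\qquad\text{for all }\gamma\in\Gamma\text{ and }g'\in\mathcal N_\gamma. \tag{5}$$
By Lemma A.2, $u_\gamma\le C\delta L^2/\gamma^2$. Since $|\Gamma|\le CL$, a small enough $c_0$ ensures that
$$\sum_{\gamma\in\Gamma}\gamma^2u_\gamma\le C\delta L^3\le1/36 .$$

Assume (5). Take $K$ and $h$ as in the proposition, with $\|h\|=1$, and put $g=P_Kh$ and $f=h-g$. For $\gamma\in\Gamma$, choose $g'\in\mathcal N_\gamma$ with $\|g'-g\|_\infty\le\gamma/2$.

Every $i$ with $|g_i|\ge3\gamma/2$ belongs to $V$. If $i$ is counted by $X$, then $|g_i'-t_i\epsilon_i|\ge|g'_i|\ge\gamma$, because $t_i\ge0$. Hence $|f_i|\ge\gamma/2$. It follows that
$$\#\{i:|g_i|\ge3\gamma/2\}\le4\,\#\{i:|f_i|\ge\gamma/2\}+u_\gamma. \tag{6}$$

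We multiply (6) by $\gamma^2$ and sum over $\Gamma$. Note that $|g_i|\le\|P_Ke_i\|\le\sqrt\delta$. So if $|g_i|\ge1/(2\sqrt n)$, there is a $\gamma\in\Gamma$ with $3\gamma/2\le|g_i|<3\gamma$. The remaining coordinates contribute at most $1/4$ to $\|g\|^2$. On the right-hand side, the sum of $\gamma^2$ over $\gamma\le2|f_i|$ is at most $\frac{16}3|f_i|^2$. We obtain
$$\frac19\Big(\|g\|^2-\frac14\Big)\le\frac{64}3\|f\|^2+\frac1{36}.$$
Since $\|g\|^2=1-\|f\|^2$, this gives $\|f\|^2\ge1/386$, which implies (4). ∎

### C. Analysis of one round

From now on, fix signs for which the conclusion of Proposition III.4 holds. Probabilities refer to the draws, conditionally on the past. We treat both theorems together by writing $r=x+v-\hat x$, with $v=0$ for Theorem III.2. Put $\kappa=e^{-C_0L/12}$.

**Lemma A.3.** *Suppose that $\|r\|\le\theta$ and $\theta>0$. With probability at least $1-nN\kappa$, Step 1 ends with a $\delta$-thin set $K$ and with $W\le\overline W$.*

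*Proof.* In a given pass, $\hat d_i$ is an average of $m_0$ independent variables with values in $[0,\mu]$ and mean $d_i(K)$. By Chernoff's inequalities, the following two statements hold for a given $i$, except with probability $e^{-m_0\delta/(12\mu)}\le\kappa$:

- if $c_i$ is doubled, then $d_i(K)\ge\delta/4$;
- if $c_i$ is not doubled, then $d_i(K)\le\delta$.

Assume that they hold for every $i$ and every pass. Let $E$ be the set of indices doubled in some given pass. With the weights at the start of that pass, the definition of $K$ and (1) give
$$\frac\delta4\sum_{i\in E}c_i\le\sum_ic_i\,d_i(K)=\sum_{k\in K}w_k\le\frac{s\|r\|^2}{\theta^2}\le s. \tag{7}$$
So each pass increases $W$ by at most $4s/\delta$, and $W\le\overline W$ at the end.

An index doubled in all $N$ passes would enter the last one with weight $2^{N-1}/n>4s/\delta$, contradicting (7). Hence each $i$ has a pass in which it is not doubled, and $d_i(K)\le\delta$ in that pass. The weights only increase, so $K$ only shrinks. The final set $K$ is therefore $\delta$-thin. ∎

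**Lemma A.4.** *Suppose that $\theta>0$ and $\|v\|\le\eta\theta$ at the start of a round, and that*
$$\|r\|\le\theta,\qquad \|r-x_U\|\le6\eta\theta\quad\text{for some }U\subset S. \tag{8}$$
*With probability at least $1-n(N+2)\kappa$, property (8) holds again at the end of the round, with the updated $r$ and $\theta$.*

*Proof.* Assume the conclusion of Lemma A.3, and put $g=r-P_Kr$.

*Detection.* The random vector of Step 2 has mean $g$. By (1) and the definition of $K$, the second moment of its $i$-th coordinate is at most
$$W\sum_{k\notin K}d_i(k)\frac{\|B_kr\|^2}{w_k}\le\frac{\overline W\theta^2}{s}.$$
By Lemma A.1, $\|\hat g-g\|_\infty\le\eta\theta/\sqrt s$ except with probability $n\kappa$.

If $i\notin T$, then at least $s/\eta^2$ indices $j$ satisfy $|g_j|\ge|g_i|-2\eta\theta/\sqrt s$. Since $\|g\|\le\theta$, we deduce that
$$|g_i|\le3\eta\theta/\sqrt s\qquad\text{for all }i\notin T. \tag{9}$$

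*Progress.* We claim that
$$\|r_{T^c}\|^2\le(1-10^{-4})\,\theta^2. \tag{10}$$
This is clear if $\|r\|<\theta/2$, so suppose that $\|r\|\ge\theta/2$. Inequality (4) applies to $h=x_U$, and together with (8) it gives
$$\|g\|\ge\frac{\|x_U\|}{20}-6\eta\theta\ge\frac{\|r\|}{20}-7\eta\theta\ge\frac\theta{50}.$$

Since $\hat x$ is supported in $T$, we have $r_{T^c}=x_{T^c}+v_{T^c}$. In particular, $\|x_{T^c}\|_1\le\sqrt s\,(1+\eta)\theta$. As $g$ is an orthogonal projection of $r$, inequality (9) yields
$$\|g\|^2=\langle g,r\rangle\le\|g\|\,\|r_T\|+3\eta(1+\eta)\theta^2+\eta\theta^2\le\|g\|\,\|r_T\|+5\eta\theta^2 .$$
Therefore $\|r_T\|\ge\theta/50-250\eta\theta\ge\theta/100$, which proves (10).

*Update.* The random vector of Step 3 has mean $r_T$, because $(P_kr)_T=0$ whenever $\tau_k^T=0$. By (1), the second moments of its coordinates sum to at most
$$\sum_{k:\,\tau_k^T>0}\frac{|T|}{\tau_k^T}\sum_{i\in T}d_i(k)\,\|B_kr\|^2\le|T|\,\theta^2 .$$
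By Lemma A.1, $\|\hat r-r_T\|\le\eta\theta$ except with probability $n\kappa$. In that case $\|\hat x+\hat r-x_T\|\le2\eta\theta$.

The vector $x_T$ is $s$-sparse. Hence the new estimate $\hat x'$, which is supported in $T$, satisfies $\|\hat x'-x_T\|\le4\eta\theta$. For the new residual $r'=x+v-\hat x'$, we get
$$\|r'-x_{S\setminus T}\|\le5\eta\theta\le6\eta(1-\eta)\theta .$$
Finally, $r'_{T^c}=r_{T^c}$ and $\|r'_T\|\le5\eta\theta$. By (10),
$$\|r'\|^2\le(1-10^{-4}+25\eta^2)\,\theta^2\le(1-\eta)^2\theta^2. \qquad ∎$$

### D. Proofs of Theorems III.2 and III.3

*Cost.* We have $N\le CL$, $m_0\le C\mu L^4$, $\overline W\le CsL^4$, $R\le CL$ and $|T|\le Cs$. The three steps of a round use at most $C\mu L^5$, $CsL^5$ and $CsL$ blocks respectively. Adding the initialization and the termination gives (3). Each draw is processed with polynomially many operations.

Since $1+nD(N+2)\le C\varepsilon e^{2L}$, we can choose $C_0$ so that
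$$\big(1+nD(N+2)\big)\kappa\le\varepsilon/3. \tag{11}$$

*Theorem III.3.* Property (8) holds initially with $U=S$, and $\|v\|\le\eta\theta$ in every round. By Proposition III.4, Lemma A.4 and (11), we have $\|x+v-\hat x\|\le\theta_D$ with probability at least $1-2\varepsilon/3$. The claim follows.

*Theorem III.2.* We first check the initialization. Let
$$K_0=\{k:\ 800\mu\|B_kx\|^2\ge\mu_k\|x\|^2\}.$$
Then $\|x-P_{K_0}x\|^2\le\|x\|^2/800$. By (4), the set $K_0$ is not $\delta$-thin, so $\pi^0(K_0)>\delta/\mu$. One of the $m_0$ initial draws therefore falls in $K_0$, except with probability $e^{-m_0\delta/\mu}\le\kappa$. In that case the initial value satisfies $\theta\ge\|x\|$.

On the other hand, $\|B_kx\|^2\le s\mu_k\|x\|^2$ for every $k$. So the initial value is always at most $30n^{3/2}\max_i\lambda_i$.

Now apply Lemma A.4 and (11). With probability at least $1-2\varepsilon/3$ over the signs and the draws, the last round ends with
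$$\|x-\hat x\|\le\theta\le30\,n^{3/2}e^{-\eta D}\max_i\lambda_i<\tfrac12\min_i\lambda_i .$$
The last inequality uses $D\ge C\ln(2n\Delta)$. On this event, $\hat S=S$.

To conclude, we use the noiseless case of [6, Theorem 3.8], which reads as follows in our notation. Let $x$ have a fixed support $S$ and random signs as in Section II-A. Draw $m$ blocks independently from a probability $\pi$, and independently of the signs. If
$$m\ge C\max_{j\notin S}\max_k\frac{\rho_k^{S\cup\{j\}}}{\pi_k}\ \ln\Big(\frac{6(|S|+1)(n-|S|)}{\varepsilon'}\Big)\ln\Big(\frac{6n}{\varepsilon'}\Big),$$
then $\ell^1$ minimization on these blocks recovers $x$ exactly with probability at least $1-\varepsilon'$.

Take $\varepsilon'=\varepsilon/3$ and the deterministic probability $\pi_k=(\tau_k^S+\mu_k)/(|S|+\mu)$. For every $j\notin S$,
$$\rho_k^{S\cup\{j\}}\le\tau_k^S+\mu_k\le(s+\mu)\,\pi_k .$$
So $\lceil C_0(s+\mu)L^2\rceil$ draws from $\pi$ are enough, provided that $C_0$ is large.

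Generate the terminal batch from uniform variables independent of everything else. On the event $\hat S=S$, it coincides with the batch that the same variables would generate from $\pi$, and that batch is independent of the signs. Hence, with probability at least $1-\varepsilon$, the terminal batch alone makes $x$ the unique minimizer. The other acquired blocks only add constraints that $x$ satisfies, so $x$ is the unique solution of (2). ∎
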